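# The Worst-Case Degree Threshold for Closed-Loop Adversarial Linear-Quadratic Games over Random Regular Multigraphs Is log²T

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time linear-quadratic game with horizon $T$ between an adversary and $N$ consensus-seeking agents. The agents are connected by a multigraph whose local graph is $d$-regular, so that neighborhoods may overlap. All players observe the state. Mean-field analysis of such games rests on the homogeneous mixing hypothesis, under which an agent treats the average of its neighbors as exogenous. We find, up to a constant factor, the neighborhood size that justifies this hypothesis for all model data.

On expanders, a degree of at least a constant times $\log^2(2T)$ suffices, for all dimensions, dynamics and convex weights that meet the adversary's standard Riccati condition. For large $N$ the Nash equilibrium is then unique, and its relative distance from the mean-field equilibrium is $O(\log(2T)/d)$. Conversely, let $d$ be large but below a small constant times $\log^2T$. Then there is an open set of data, of dimension growing with $T$, for which on all locally tree-like graph sequences the Nash equilibrium fails to exist or its control energy per agent diverges. Random regular graphs fall under both results. With disjoint neighborhoods no such breakdown occurs at any horizon.

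## I. Introduction

Mean-field games (MFGs) [2], [3] simplify a large dynamic game by letting each agent ignore its own effect on the population. This is natural when everyone interacts with everyone. It is much less clear on a sparse network, where an agent has a fixed number of neighbors who see what it does and respond.

Zaman, Bhatt and Başar [1] introduced a linear-quadratic (LQ) model with both kinds of interaction. Agents seek agreement with a global average and with a neighborhood average, while an adversary acts on all of them through a common input. Their neighborhoods are disjoint, and their *homogeneous mixing* hypothesis makes the neighborhood average an exogenous process. They leave two questions open. How does the accuracy of the resulting equilibrium depend on the neighborhood size and the population size? What happens when sparse neighborhoods overlap?

We address both questions for closed-loop equilibria. The answer involves a third quantity, the horizon. On a random regular local graph, of order $\log^2T$ neighbors are enough for all model data. With fewer, there are data for which the large-population limit does not exist at all.

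### A. Motivating example

Consider agents who hold opinions on many topics, and a media source that pushes all of them. An agent who changes its position moves its friends, who move their friends, and part of the effect returns. Each friend gives the agent weight $1/d$, so this echo should be of order $1/d$. Homogeneous mixing discards it. A forward-looking agent, however, exploits the echo, and earlier decisions anticipate that everyone will do so. The question is how these corrections accumulate over $T$ rounds.

### B. Main results & organization

All results concern perfect state information and $N\to\infty$ with the degree and the data fixed.

1. On expanders with $d\ge c_0\log_2^2(2T)$, the game has a unique Nash equilibrium with bounded gains (Theorem 1). The constant $c_0$ depends only on the spectral gap. No symmetry of the graph and no smallness of the weights is needed.
2. In this regime homogeneous mixing has relative mean-square error $O(\log^2(2T)/d^2)$, plus a term $O(1/N)$ (Theorem 2).
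3. The order $\log^2T$ is sharp. For large $d$ and $T\ge e^{c_1\sqrt d}$, an open set of high-dimensional data has no bounded equilibria on any locally tree-like sequence (Theorem 3).
4. The breakdown is caused by overlap. With disjoint neighborhoods the game is well posed for every $d$ and $T$ (Theorem 4).

### C. Related literature

The closest work is that of Lacker and Soret [4], who solve a scalar continuous-time consensus game with terminal cost on transitive graphs. The reduction to the spectral measure that we use in Theorem 3 follows their idea. Hu, Long and Zhou [5] add running costs and treat general graphs under a smallness condition. Closed-loop LQ Nash systems are studied on long horizons in [6], [7], under structural or strong monotonicity conditions on the costs. General sparse graphs are treated in [8] under a contraction condition and in [9] under monotonicity, with open-loop or distributed strategies, so that agents do not react to deviations. An LQG mean-field game on the limit of large expanders is studied in [10].

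We know of no earlier degree condition that is independent of the model data, and of no matching obstruction. The open-loop consensus game has a strictly convex potential. Theorem 3 therefore also shows that, in discrete time, such a potential does not guarantee a sparse limit for closed-loop equilibria.

Our tools are classical: backward induction for LQ games [11], [12], the logarithmic norm of triangular truncation [13] and its effect on Cholesky factors [14], triangular factorization near the identity [15], and bounded trigonometric polynomials with large conjugates [16].

Section II formulates the game, Section III states the results, and Section IV concludes. All proofs are in the Appendix.

## II. Problem Formulation

### A. Adversarial LQ game with overlapping neighborhoods

The local graph is a simple $d$-regular graph on $N$ agents. Let $P$ be its adjacency matrix divided by $d$, and put $L=I-P$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. The states evolve as

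$$Z^i_{t+1}=AZ^i_t+BU^i_t+CV_t+W^i_t,\qquad 0\le t<T, \tag{1}$$

where $U^i_t\in\mathbb R^{n_u}$ is the control of agent $i$ and $V_t$ is that of the adversary. The vectors $Z^i_0\sim\mathcal N(\mu_0,\Sigma_0)$ and $W^i_t\sim\mathcal N(0,\Sigma_w)$ are independent. The local and global mean fields are $Y^i_t=(PZ_t)^i$ and $\bar Z_t=\frac1N\sum_jZ^j_t$. Agent $i$ minimizes

$$J^i=\mathbb E\sum_{t=0}^{T}\Big(\|Z^i_t\|^2_{Q_t}+\|Z^i_t-\bar Z_t\|^2_{\bar Q_t}+\|Z^i_t-Y^i_t\|^2_{\tilde Q_t}\Big)+\mathbb E\sum_{t=0}^{T-1}\Big(\|U^i_t\|^2_{R_t}-\|V_t\|^2_{S_t}\Big), \tag{2}$$

and the adversary maximizes $\frac1N\sum_iJ^i$. Counting an agent in its own neighborhood only rescales $\tilde Q_t$. The network of [1], with neighborhoods of equal size, is therefore the case of disjoint cliques.

A policy is a Borel function of the history of all states, and policies that agree almost everywhere are identified. This differs from the finite game of [1], where an agent sees only its own state and so cannot respond directly to a neighbor.

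**Definition 1.** A policy profile with square-integrable controls is a *Nash equilibrium* if no player gains from a unilateral change that keeps the controls square-integrable.

The *data* are the matrices in (1) and (2) together with $\mu_0,\Sigma_0,\Sigma_w$. They do not depend on $N$. We call them *admissible* if the following holds.

**Assumption 1.** We have $Q_t,\bar Q_t,\tilde Q_t\ge0$ and $R_t,S_t,\Sigma_0,\Sigma_w>0$. Moreover $S_t-C^\top\bar P_{t+1}C>0$ along the recursion

$$\bar P_T=Q_T,\qquad \bar P_t=Q_t+A^\top\bar P_{t+1}E_t^{-1}A,\qquad E_t=I+(BR_t^{-1}B^\top-CS_t^{-1}C^\top)\bar P_{t+1}.$$

This is the standard condition for the zero-sum game between one agent and the adversary [12, Ch. 3]. It implies that $E_t$ is invertible and $\bar P_t\ge0$. The *saddle trajectory* is

$$\bar Z^*_{t+1}=E_t^{-1}A\bar Z^*_t,\qquad \bar U^*_t=-R_t^{-1}B^\top\bar P_{t+1}\bar Z^*_{t+1},\qquad V^*_t=S_t^{-1}C^\top\bar P_{t+1}\bar Z^*_{t+1}, \tag{3}$$

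with $\bar Z_0^*=\mu_0$.

**Definition 2.** The game is *well posed* along a graph sequence with $N\to\infty$ if, for all large $N$, it has a unique Nash equilibrium, and the energy

$$\mathcal E_N=\mathbb E\sum_t\Big(\frac1N\sum_i|U^i_t|^2+|V_t|^2\Big)$$

of this equilibrium stays bounded.

### B. Mean-field equilibrium under homogeneous mixing

**Definition 3.** A *mean-field equilibrium* (MFE) is a family of square-integrable controls $U^{\circ i}$, adapted to the initial states and past noises, with the following property. Each $U^{\circ i}$ minimizes (2) when $V=V^*$, $\bar Z$ is replaced by $\bar Z^*$, and the process $Y^i=(PZ^\circ)^i$ generated by $U^\circ$ is held fixed.

The optimality conditions are those of the strictly convex functional

$$\mathbb E\sum_t\Big[\sum_i\big(\|Z^i_t\|^2_{Q_t}+\|Z^i_t-\bar Z^*_t\|^2_{\bar Q_t}+\|U^i_t\|^2_{R_t}\big)+Z_t^\top(L\otimes\tilde Q_t)Z_t\Big]. \tag{4}$$

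Hence the MFE exists and is unique on every regular graph and for every horizon. Comparison with $U=0$ shows that its energy per agent is bounded in $N$.

Let $G$ map the control sequence of one agent to the resulting state sequence, with zero initial state and no other input. Write $Q,\bar Q,\tilde Q,R$ for the block diagonal weights, and put

$$\Omega=R+G^\top(Q+\bar Q)G,\qquad \Gamma=G^\top\tilde QG,\qquad |w|_\star^2=w^\top(\Omega+\Gamma)w.$$

Thus $\mathbb E|w|_\star^2$ is what a deviation $w$ from the MFE costs an agent under homogeneous mixing.

## III. Equilibrium Characterization

Throughout, $\ell=\log_2(2T)$.

### A. Neighborhoods above the threshold

**Assumption 2.** For some $\rho<1$, all $t$ and all graphs in the sequence,
$$\|P\Pi\|\,\tilde Q_t\le\rho\,(Q_t+\bar Q_t+\tilde Q_t).$$

On expanders with $\|P\Pi\|\le\rho$ this holds for all data. On arbitrary regular graphs it holds when $\tilde Q_t\le\frac{\rho}{1-\rho}(Q_t+\bar Q_t)$.

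Suppose the other players keep linear feedback policies while agent $i$ changes its control sequence by $w$. The average control of its neighbors then changes by $h_iw$, where $h_i$ is a strictly causal matrix. We call $h_i$ the *reaction operator*. Homogeneous mixing sets it to zero.

**Theorem 1.** *For each $\rho<1$ there are $c_0,c$, depending only on $\rho$, with the following property. Suppose Assumptions 1 and 2 hold and $d\ge c_0\ell^2$. Then the game is well posed. For all large $N$ its equilibrium is a linear state feedback with gains bounded in $N$, and*

$$|h_iw|_\star\le\frac{c\,\ell}{d}\,|w|_\star\qquad\text{for all } i \text{ and } w. \tag{5}$$

The data affect how large $N$ must be, but not how large $d$ must be. The next result compares the two equilibria. Let

$$\mathcal D_N=\frac1N\sum_i\mathbb E\sum_t\|Z^i_t-Y^i_t\|^2_{\tilde Q_t}$$

be the local disagreement cost at the Nash equilibrium.

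**Theorem 2.** *Under the hypotheses of Theorem 1, the Nash equilibrium satisfies $\mathbb E|\bar Z-\bar Z^*|^2+\mathbb E|V-V^*|^2=O(1/N)$ and*

$$\frac1N\sum_i\mathbb E|U^i-U^{\circ i}|_\star^2\le\frac{c\,\ell^2}{d^2}\,\mathcal D_N+O(1/N).$$

*Here $c$ depends only on $\rho$, while the $O(1/N)$ terms depend on the data.*

### B. Neighborhoods below the threshold

A graph sequence is *locally tree-like* if, for every $r$, the fraction of vertices whose ball of radius $r$ is a tree tends to one.

**Theorem 3.** *There are absolute constants $d_0,c_1$ such that, if $d\ge d_0$ and $T\ge e^{c_1\sqrt d}$, then in suitable dimensions there is a nonempty relatively open set of admissible data with horizon $T$ and the following properties. On every $d$-regular graph there is at most one Nash equilibrium. Along every locally tree-like sequence of $d$-regular graphs,*

$$\mathcal E_N\to\infty,$$

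*where $\mathcal E_N=\infty$ if there is no equilibrium.*

**Remark 1.** The open set contains data with $C\neq0$ and all weights positive definite. It also contains data with $C=0$. For almost all of the latter an equilibrium exists on every graph. Indeed, the second-order conditions in Lemma 1 are then automatic, and the stage determinants are rational functions of the data that do not vanish at zero state weights. In that case $V=0$, and the average equilibrium cost tends to infinity although every agent seeks consensus.

The scale $\log T\asymp\sqrt d$ arises as follows. Typical eigenvalues $p$ of $P$ have size $d^{-1/2}$. Causality can shift the phase of the response in mode $p$ by an amount of order $p\log T$. An agent's response to its own deviation is an average over the modes, and this average can cancel once the shifts are of order one. We use the cancellation to build a cost term that no agent can influence by its own deviations after the first stage. This term makes the first-stage equations singular at a point inside the spectrum.

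**Corollary 1.** *Let $d$ be large, and take a locally tree-like sequence of $d$-regular graphs with $\|P\Pi\|\le1/2$. Let $T^*$ be the first horizon at which the game fails to be well posed for some admissible data. Then $\log T^*$ lies between two absolute positive multiples of $\sqrt d$.*

This follows at once from Theorems 1 and 3. For large $d$, uniformly random $d$-regular graphs are locally tree-like in probability [17] and satisfy $\|P\Pi\|\le1/2$ with probability tending to one [18].

**Theorem 4.** *If the local graphs are disjoint unions of cliques of size $d+1$, the game is well posed for every $d\ge1$, every $T$ and all admissible data.*

## IV. Conclusion

For closed-loop play on a random regular local graph, homogeneous mixing can be trusted for all LQ data up to a horizon $e^{\Theta(\sqrt d)}$. Below this scale the equilibrium is unique and close to the MFE. Above it there are data for which the equilibrium has no large-population limit, and neither the MFE nor the model with disjoint neighborhoods shows any sign of this.

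Our counterexample is in discrete time and its state dimension grows with $T$. We do not determine the threshold for a fixed dimension, for continuous time, or for agents who observe only their neighbors.

## Appendix

The matrices $P,L,\Pi$ act on the agent index, and single-agent matrices act agent by agent. Kronecker products are mostly suppressed. "Triangular" means block triangular in time, and $\operatorname{Low}H$ is the strictly lower part of $H$. Dyadic splitting of the time interval writes $\operatorname{Low}H$ as a sum of $\lceil\log_2T\rceil$ matrices, each made of blocks of $H$ in disjoint rows and columns. Hence

$$\|\operatorname{Low}H\|\le\ell\,\|H\|. \tag{6}$$

### The backward recursion

Put $\hat{\mathbf 1}=\mathbf 1/\sqrt N$ and $\hat V=\sqrt N\,V$. Suppose linear feedbacks have been fixed after time $t$. Let $x^\top F^ix$ be the noise-free cost of agent $i$ from state $x$ at time $t+1$, and let $F^0=\sum_iF^i$. The *stage equations* at time $t$ are

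$$R_tU^i+B^\top(F^ix^+)^i=0,\qquad S_t\hat V-C^\top\hat{\mathbf 1}^\top F^0x^+=0, \tag{7}$$

where $x^+=Ax+BU+\hat{\mathbf 1}\otimes C\hat V$. The coefficient of $(U,\hat V)$ is the *stage matrix*. The second-order conditions are

$$R_t+B^\top F^i_{ii}B>0,\qquad S_t-C^\top\hat{\mathbf 1}^\top F^0\hat{\mathbf 1}\,C>0. \tag{8}$$

The *own response* of agent $i$ at $t$ is the noise-free trajectory from the zero state in which only $i$ acts at time $t$ and everyone uses the feedback afterwards. The first expression in (7) pairs the own response with the given trajectory in the bilinear form of $J^i$.

**Lemma 1** (cf. [11, Ch. 6]). *If all stage matrices are invertible and (8) holds, the resulting feedback is the unique Nash equilibrium. If $A$ is invertible and a Nash equilibrium exists, then all stage matrices are invertible and the equilibrium is this feedback.*

*Proof.* Under (8) the feedback is an equilibrium by dynamic programming.

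Under any policies the state history has a positive density. Suppose an equilibrium agrees almost everywhere with the feedback after time $t$. Adding a bounded function of the history to one control at time $t$ is an allowed deviation, so (7) holds for almost every history. If the stage matrix is invertible, this determines the controls at $t$.

Write (7) as $Da+M(Ax+B'a)=0$, with $a=(U,\hat V)$ and $D=\operatorname{diag}(R_t,\dots,R_t,S_t)$. If $y^\top(D+MB')=0$, then $y^\top MAx=0$ for almost every $x$. For invertible $A$ this gives $y^\top M=0$, hence $y^\top D=0$ and $y=0$. ∎

### Proof of Theorem 1

Here $c$ depends only on $\rho$, and constants in $O(\cdot)$ may depend on the data. We write $\epsilon_N$ for any quantity of norm $O(N^{-1/2})$, uniformly in $i$. We prove the following by backward induction on $t$, for large $N$.

**(I)** The stage matrix is invertible and (8) holds. The feedback $x\mapsto(U_t,\hat V_t)$ has norm $O(1)$. For $|y|=1$ it maps $\hat{\mathbf 1}\otimes y$ to $(\hat{\mathbf 1}\otimes\bar u,\bar v)+\epsilon_N$, where $(\bar u,\bar v)$ are the saddle controls (3) at state $y$.

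**(II)** The reaction operators on the times $t,\dots,T-1$ have $\star$-norm at most $d^{-1/2}$.

Assume both statements after time $t$. Consider a trajectory generated by a perturbation of norm one. By (I) it has two properties:

* its mean state and its adversary control $V$ are $\epsilon_N$;
* the squares of the quantities entering $J^i$ sum over $i$ to $O(1)$.

*Step 1: the mean and the adversary.* By these properties, $F^0$ and the map $\mathcal Mx=((F^ix)^i)_i$ have norm $O(1)$, and $F^i_{ii}\ge-O(1/N)$.

Let $(\bar z,\bar u,\bar v)$ be the saddle trajectory from $y$ at time $t+1$, and put $p_s=\bar P_s\bar z_s$. Then

$$p_s=Q_s\bar z_s+A^\top p_{s+1},\qquad R_s\bar u_s=-B^\top p_{s+1},\qquad S_s\bar v_s=C^\top p_{s+1}.$$

For any noise-free single-agent trajectory $(z,u,v)$, summation by parts gives

$$\sum_{s>t}\big(\bar z_s^\top Q_sz_s+\bar u_s^\top R_su_s-\bar v_s^\top S_sv_s\big)=y^\top\bar P_{t+1}z_{t+1}. \tag{9}$$

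By (I), the trajectory from $\hat{\mathbf 1}\otimes y$ is $\hat{\mathbf 1}\otimes(\bar z,\bar u)$ with $\hat V=\bar v$, up to $\epsilon_N$. Both consensus terms vanish on this leading part. So (9) shows that $\mathcal M(\hat{\mathbf 1}\otimes y)$ and $F^0(\hat{\mathbf 1}\otimes y)$ both equal $\hat{\mathbf 1}\otimes\bar P_{t+1}y+\epsilon_N$. Assumption 1 now gives (8).

Split the controls into $(\hat{\mathbf 1}^\top U,\hat V)$ and $\Pi U$. Up to $\epsilon_N$, the stage matrix is block triangular in this splitting. Its first diagonal block is the stage matrix of the single-agent zero-sum game, which is invertible. Call the second the *transverse block*. Statement (I) follows once this block has an inverse of norm $O(1)$.

*Step 2: a triangular factorization.* Work on the times $t,\dots,T-1$ and start from the zero state. Let the agents play $w_t$ and the adversary $0$ at time $t$, and add $w_s$ to the agents' feedback at times $s>t$. Denote the resulting controls and states by $u,z$.

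For $w=\Pi w$, put $Xw=\Pi u$. Then $X$ is unit lower triangular on the range of $\Pi$. For $w=e_i\otimes w^i$, write $u^i=\Phi_iw^i$ and $(Pu)^i=\Phi_i'w^i$. The matrix $\Phi_i$ is unit lower triangular, so its inverse has norm $O(1)$, and

$$h_i=\Phi_i'\Phi_i^{-1},\qquad \Phi_i=e_i^\top X\Pi e_i+\epsilon_N,\qquad \Phi_i'=e_i^\top PX\Pi e_i+\epsilon_N. \tag{10}$$

Let $w=\Pi w$ have norm one and be supported at a single time $r$. At a stage $s\ge r$, the first expression in (7) is block $s$ of

$$\Phi_i^\top\Big[Ru^i+G^\top Qz^i+G^\top\bar Q(\Pi z)^i+(I-h_i^\top)\Gamma(Lu)^i\Big], \tag{11}$$

apart from terms containing the mean state or the adversary control of the own response. By the two properties above, these terms form a vector, indexed by $i$, of norm $\epsilon_N$.

The stage equations hold for $s>r$, and $\Phi_i^\top$ is unit upper triangular. So the blocks $s>r$ of the bracket are $\epsilon_N$. The adversary moves all agents equally, so $\Pi z=G\Pi u$. Applying $\Pi$ to the bracket gives

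$$\operatorname{Low}(\mathcal AX)=\epsilon_N,\qquad \mathcal A=\Omega+\Gamma-P\Gamma-\Pi h^\top L\Gamma,\qquad h=\operatorname{diag}(h_i). \tag{12}$$

Taking $s=r=t$ shows that the transverse block is $(\mathcal AX)_{tt}+\epsilon_N$.

*Step 3: estimates that do not involve the data.* Write $\Omega+\Gamma=\Delta^\top\Delta$ with $\Delta$ lower triangular, and use $\Delta u$ as the control variable. This preserves (10) and (12), and is compatible with restriction to later times. We may thus assume that $\Omega+\Gamma=I$, so the $\star$-norm is Euclidean and $0\le\Gamma\le I$. By Assumption 2, $\mathcal A^\circ=I-P\Gamma$ has spectrum in $[1-\rho,1+\rho]$ on the range of $\Pi$.

Let $X^\circ$ be the unit lower triangular matrix for which $D=X^{\circ\top}\mathcal A^\circ X^\circ$ is block diagonal. The blocks of $D$ are Schur complements, so their spectra lie in the same interval. Hence $\|D^{-1}\|,\|X^\circ\|\le c$.

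On the eigenspace of $P$ with eigenvalue $p$, the matrix $X^\circ$ acts as a matrix $X^\circ(p)$, and $(I-p\Gamma)X^\circ(p)$ is upper triangular. Therefore

$$X^\circ(p)-I=p\operatorname{Low}(\Gamma X^\circ(p)),$$

which has norm at most $c\ell|p|$ by (6). Since $|Pe_i|=d^{-1/2}$, the spectral theorem gives

$$\|(X^\circ-I)\Pi e_i\|\le c\ell d^{-1/2}. \tag{13}$$

The first equation in (12) involves only the rows of $\mathcal A$ after time $t$, and hence only the columns of $h$ after $t$. It remains true if we set column $t$ of $h$ to zero. Call the resulting matrix $\mathcal A'$. By (II) at time $t+1$, $\|\mathcal A'-\mathcal A^\circ\|\le2d^{-1/2}$.

Write $X=X^\circ(I+\Xi)$ with $\Xi$ strictly lower triangular. Multiplying $\mathcal A'X$ by $X^{\circ\top}$ and taking strictly lower parts gives

$$D\Xi=-\operatorname{Low}\big(X^{\circ\top}(\mathcal A'-\mathcal A^\circ)X^\circ(I+\Xi)\big)+\epsilon_N.$$

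Thus $\|\Xi\|\le c\ell d^{-1/2}(1+\|\Xi\|)+\epsilon_N$. For large $c_0$ and $N$, this and (13) give $\|(X-I)\Pi e_i\|\le c\ell d^{-1/2}$.

By (10), $\|\Phi_i-I\|\le1/2$. Since $P_{ii}=0$,

$$\|\Phi_i'\|\le|Pe_i|\,\|(X-I)\Pi e_i\|+\epsilon_N\le c\ell/d.$$

Hence $\|h_i\|\le c\ell/d$, with $c$ independent of $t$ and $c_0$. For large $c_0$ this proves (II) and (5).

Finally, (II) gives $\langle\mathcal Ay,y\rangle\ge(1-\rho-2d^{-1/2})|y|^2$. For a unit vector $w$ supported at time $t$, (12) yields

$$\langle(\mathcal AX)_{tt}w_t,w_t\rangle=\langle\mathcal AXw,Xw\rangle+\epsilon_N\ge(1-\rho)/2.$$

This proves (I). Lemma 1 gives existence and uniqueness, and bounded gains give bounded energy. ∎

### Proof of Theorem 2

By (I), the expectations of $\bar Z$, of the mean control $\bar U$ and of $V$ are within $O(N^{-1/2})$ of (3). Their centered parts are linear functions, of norm $O(N^{-1/2})$, of the independent initial states and noises. This proves the first claim, and also $\mathbb E|\bar U-\bar U^*|^2=O(1/N)$.

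The functional (4) separates into a mean part and a transverse part. The mean part is an LQ problem with noise of size $N^{-1/2}$. Its noise-free solution is $\bar U^*$ by (9). Hence $\mathbb E|\bar U^\circ-\bar U^*|^2=O(1/N)$.

Put $w=\Pi(U-U^\circ)$. Agent $i$ can recover the past noises from the states, so it can play $U^i+\tau w^i$ for any real $\tau$. Setting the derivative at $\tau=0$ to zero and summing over $i$ gives

$$\mathbb E\big\langle w,RU+G^\top(Q+\bar Q\Pi+\tilde QL)Z\big\rangle=\mathbb E\langle Ghw,\tilde QLZ\rangle+O(1)\,(\mathbb E|w|^2)^{1/2}.$$

The last term collects the $\epsilon_N$ reactions of $\bar Z$ and $V$, using Cauchy–Schwarz and the bounded energy.

The MFE satisfies the same identity with zero right side, because $\sum_iw^i=0$. Subtract the two identities and use $\Pi(Z-Z^\circ)=Gw$. The left side becomes

$$\mathbb E\langle w,(\Omega+\Gamma-P\Gamma)w\rangle\ge(1-\rho)\sum_i\mathbb E|w^i|_\star^2.$$

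By (5), the right side is at most

$$\Big(\frac{c\ell}{d}\sqrt{N\mathcal D_N}+O(1)\Big)\Big(\sum_i\mathbb E|w^i|^2_\star\Big)^{1/2}.$$

Together with the estimates on the means, this proves the theorem. ∎

### Proof of Theorem 3

Lemma 2 reduces the theorem to a sign change in a recursion on the tree. Lemma 3 provides a flexible family of continuation costs. Lemma 4 produces the phase cancellation. We then assemble the game.

Let $\nu$ be the spectral measure of $L$ at a vertex of the $d$-regular tree. Put

$$\sigma=\sqrt{d-1}/d,\qquad \lambda=1-\sigma\xi,\qquad q=\lambda^{-1}-1=\sigma\xi+\sigma^2\xi^2+O(\sigma^3).$$

By the Kesten–McKay formula [17], $\xi$ has density

$$\frac{(1-1/d)\sqrt{4-\xi^2}}{2\pi(1-\sigma^2\xi^2)},\qquad |\xi|\le2. \tag{14}$$

Thus $\nu$ has support $\mathcal I=[1-2\sigma,1+2\sigma]$, mean $1$ and variance $1/d$.

The *tree recursion* for the kernel $\Omega+\mu\lambda\Gamma$ runs backward in $t$. It defines a block column $X_t(\lambda)$, equal to $0$ before time $t$ and to $I$ at time $t$, by

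$$\mathcal A_s(\lambda)X_t(\lambda)=0\quad(s>t),\qquad \mathcal A_s(\lambda)=\int X_s(\mu)^\top(\Omega+\mu\lambda\Gamma)\,\nu(d\mu). \tag{15}$$

The *pivot* is $M_t=\mathcal A_tX_t$. The array $(\mathcal A_sX_r)$ is upper triangular. Hence the square system (15) for the later blocks of $X_t$ is invertible whenever the pivots after $t$ are.

Call the data *resonant* if $A$ is invertible, $M_1,\dots,M_{T-1}$ are invertible on $\mathcal I$, and $\det M_0$ takes both signs on $\mathcal I$. By continuity, this is an open condition.

**Lemma 2.** *For resonant admissible data, $\mathcal E_N\to\infty$ along every locally tree-like sequence.*

*Proof.* Suppose $\mathcal E_N$ is bounded along a subsequence. By Lemma 1 the equilibria are linear feedbacks that solve (7).

For matrices of size $O(N)$ put

$$|H|_2^2=\operatorname{tr}(H^\top H)/N,\qquad |H|_1=\operatorname{tr}\big((H^\top H)^{1/2}\big)/N,$$

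and write $H\simeq H'$ if $|H-H'|_1\to0$. We use three facts.

* $|HH'|_1\le|H|_2|H'|_2$.
* A matrix with bounded $|\cdot|_2$ and rank $o(N)$ is $\simeq0$.
* For a continuous matrix function $f$ on $[0,2]$, the blocks $f(L)_{ii}$ tend to $\int f\,d\nu$ in the mean over $i$. In particular $|f(L)|_2\to\|f\|_{L^2(\nu)}$. This follows from polynomial approximation and the tree-like property.

Extend each $X_t$ continuously to $[0,2]$.

Consider noise-free trajectories from the zero state that depend linearly on $w\in\mathbb R^{Nn_u}$. Call the map $H$ from $w$ to the agents' controls a *response* if both $H$ and $w\mapsto\hat V$ are bounded in $|\cdot|_2$. Let $X^N_t$ be the map in which the agents play $w$ at time $t$, the adversary plays $0$, and the feedback is used afterwards. It is a response, because $\mathcal E_N$ is bounded and $\Sigma_w>0$.

We claim that a response that vanishes before $t$ and follows the feedback after $t$ satisfies

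$$H\simeq X_t(L)H_t, \tag{16}$$

where $H_t$ is its block at time $t$. This is trivial for $t=T-1$. Assume it at all times $s>t$. Then $X^N_s\simeq X_s(L)$.

The trace norm controls the sum of the norms of the diagonal blocks. So, uniformly outside a set of $o(N)$ agents,

$$(X^N_s)_{ii}\to\int X_s\,d\nu,\qquad (LX^N_s)_{ii}\to\int\mu X_s(\mu)\,\nu(d\mu).$$

The mean control and the adversary control in the own response of agent $i$ have squares summing over $i$ to $O(1)$. They therefore tend to zero outside a set of $o(N)$ agents too.

Pair these own responses with $H$, as in (7). The terms containing the mean control or the adversary control of $H$ form, up to $o(1)$ in $|\cdot|_2$, a matrix of bounded rank and bounded $|\cdot|_2$. Hence, on the rows of the non-exceptional agents, the pairing is $\simeq\mathcal A_s(L)H$. The remaining rows of $\mathcal A_s(L)H$ have rank $o(N)$. The pairing is zero by (7), so $\mathcal A_s(L)H\simeq0$ for $s>t$.

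The difference $H'=H-X_t(L)H_t$ is supported after $t$ and bounded in $|\cdot|_2$. It also satisfies $\mathcal A_s(L)H'\simeq0$ for $s>t$. Multiply by a continuous extension of the inverse of the square system (15), evaluated at $L$. The three facts give $H'\simeq0$, which proves (16).

Now start the equilibrium from the state $A^{-1}Bw$. From time $1$ on, this is the trajectory from the zero state in which the agents' first control is $U_0+w$. The corresponding $H$ is a response, because $\Sigma_0>0$. The control cost at time $0$ is charged on $U_0$ only, so by (7) the pairing at stage $0$ equals $R_0w$. The argument above gives $\mathcal A_0(L)H\simeq I\otimes R_0$, and (16) gives

$$M_0(L)H_0\simeq I\otimes R_0.$$

Choose an interior point $\lambda_*$ of $\mathcal I$ and a unit vector $y$ with $y^\top M_0(\lambda_*)=0$. Let $\varphi$ be a tent function of height one and width $\delta$ at $\lambda_*$. Multiply by $\varphi(L)\otimes yy^\top$, take normalized traces, and let $N\to\infty$:

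$$y^\top R_0y\int\varphi\,d\nu\le\|\varphi\,y^\top M_0\|_{L^2(\nu)}\,\sup_N|H_0|_2.$$

The left side is of order $\delta$ by (14). The right side is $O(\delta^{3/2})$, since $M_0$ is smooth on $\mathcal I$. This is a contradiction for small $\delta$. ∎

We now build a kernel $R+\mu\lambda\Gamma$ with $\Gamma\ge0$ and $R\ge0$ block diagonal. For the moment $R$ may be singular and the controls may have different dimensions. A complex control is a pair of real ones, and a complex kernel stands for its real part. The symbol $\dagger$ denotes the conjugate transpose.

The recursion (15) amounts to eliminating the last control repeatedly. One averages the row of that control over $\mu$ and solves the resulting equation for the control. One then substitutes the solution at $\mu$ into the first argument of the kernel, and the solution at $\lambda$ into the second.

**Lemma 3.** *There is an absolute $c_*>0$ such that the following holds for large $d$. Let the complex matrix $\mathcal B$ be within $c_*\sigma^2$, in operator norm, of a Hermitian matrix with spectrum in $[\frac14,\frac34]$. Let $x$ be a linear function of earlier controls. Then one can append three stages, with pivots invertible on $\mathcal I$, whose elimination leaves the kernel*

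$$e(\mu)^\dagger e(\lambda),\qquad e(\lambda)=(I+q\mathcal B)^{-1}x.$$

*Proof.* For Hermitian $\alpha\ge0$ put

$$\phi_\alpha(\lambda)=(\lambda^{-1}+\alpha)^{-1},\qquad \bar\phi_\alpha=\int\phi_\alpha\,d\nu,\qquad \zeta(\alpha)=\bar\phi_\alpha^{-1}-\alpha.$$

For scalar $\alpha\in[0,1]$ we have $\partial_\lambda\phi_\alpha\ge1/9$ and $\bar\phi_\alpha\le1$. Hence

$$\zeta'(\alpha)=\operatorname{Var}_\nu(\phi_\alpha)/\bar\phi_\alpha^2\ge\sigma^2/81. \tag{17}$$

*The last two stages.* Let $0<\alpha<\beta$ be Hermitian, and put $\mathsf Q=(I+\alpha)^{-1}\bar\phi_\alpha^{-1}$. Use controls $s'$ and then $s''$, with control weights $(\beta-\alpha)^{-1}$ and $\alpha^{-1}\mathsf Q$. Let $\Gamma$ be the form $\|y+s'+s''\|^2_{\mathsf Q}$, where $y$ depends linearly on earlier controls. Put $k=\lambda(y+s'+s'')$.

The equation for $s''$ is $s''=-\alpha k$. It gives $k=\phi_\alpha(\lambda)(y+s')$ and leaves the kernel $k(\mu)^\dagger\bar\phi_\alpha^{-1}k(\lambda)$, besides the control cost of $s'$. The equation for $s'$ is then $s'=-(\beta-\alpha)k$. It leaves

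$$k(\mu)^\dagger\big(\beta+\zeta(\alpha)\big)k(\lambda),\qquad k(\lambda)=\phi_\beta(\lambda)y. \tag{18}$$

The two pivots, $\mathsf Q(\alpha^{-1}+\lambda)$ and $(\beta-\alpha)^{-1}+\phi_\alpha(\lambda)$, are invertible.

Take $\beta=\operatorname{diag}(\beta_1I,\beta_2I)$ with $\beta_1=1/7$ and $\beta_2=7$. By (17), as $\alpha$ ranges over $0<\alpha<I/7$, the matrix $\zeta(\alpha)$ covers a ball of Hermitian matrices around $\zeta(1/14)I$ with radius of order $\sigma^2$.

Block diagonal changes of $y$ commute with $\phi_\beta$. Put $\psi=\bar\phi_\beta^{-1}\phi_\beta$. It follows that (18) realizes the kernel

$$(\psi(\mu)y)^\dagger\,\mathsf M\,\psi(\lambda)y$$

for every Hermitian $\mathsf M$ whose two diagonal blocks are at least $I/10$ and whose off-diagonal block has norm at most a small absolute multiple of $\sigma^2$.

*The preceding stage.* Let $m_j=\bar\phi_{\beta_j}$, so that $m_1\to7/8$ and $m_2\to1/8$ as $d\to\infty$. Put

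$$\Lambda=m_2(8\mathcal B-I)\big[m_2(8\mathcal B-I)+m_1(I-\tfrac87\mathcal B)\big]^{-1}.$$

For large $d$ its Hermitian part $\Lambda'$ lies between $I/10$ and $9I/10$. Its anti-Hermitian part $\Lambda''$ has norm $O(c_*\sigma^2)$. For small $c_*$ we may therefore take

$$\mathsf M=\begin{pmatrix}\Lambda'&-\Lambda''\\ \Lambda''&I-\Lambda'\end{pmatrix}.$$

Let $\iota e=(e,e)$ and $\pi=\iota^\dagger\mathsf M=(\Lambda,\ I-\Lambda)$, so that $\pi\iota=I$. Put $y=\iota x'+s$, where $s\in\ker\pi$ is a control with zero weight.

Since $\int\psi\,d\nu=I$, the equation for $s$ says that $\psi(\lambda)y$ is $\mathsf M$-orthogonal to $\ker\pi$. That is, $\psi(\lambda)y=\iota e$ for some $e$. The kernel becomes $e(\mu)^\dagger e(\lambda)$, and

$$x'=\pi y=\big[m_1(\tfrac87+q)\Lambda+m_2(8+q)(I-\Lambda)\big]e=\mathsf D(I+q\mathcal B)e.$$

Here $\mathsf D=\frac87m_1\Lambda+8m_2(I-\Lambda)$ is close to $I$, and the last equality is the definition of $\Lambda$. In particular $x'=0$ forces $s=0$, so the pivot is invertible. Take $x'=\mathsf Dx$. ∎

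For a real periodic function $f(\theta)$, let $f_+$ be its part with positive frequencies, $f_-=f-f_+$, and $\hat f_0$ its mean. With $\tilde f$ the conjugate function,

$$f_+=\tfrac12(f-\hat f_0+\mathrm i\tilde f).$$

**Lemma 4.** *There are absolute $c,c'>0$ such that, for large $d$, one can find an integer $n\in[\sigma^{-1},e^{c/\sigma}]$, numbers $a\in[\frac14,\frac12]$ and $\tau_*\in[1.8,2]$, and a real trigonometric polynomial $b^1$ of degree at most $4n$ with $|b^1|\le\frac18$, for which the following holds. For $\chi\in[0,1]$ put*

$$b=\tfrac58+\chi b^1,\qquad f=\log(1+qb),\qquad \mathsf x=e^{f_+},\qquad \mathsf u=e^{-f_-}.$$

*(a) $\big|\int\mathsf u\,d\nu\big|\ge c'\sigma$ for all $\chi$ and $\theta$.*

*(b) At $(\chi,\theta)=(1,0)$ we have $\int(1+qa)^{-1}\mathsf x\,d\nu=0$ and $\mathsf x=e^{\mathrm i\tau_*\xi}+O(\sigma)$.*

*Proof.* The semicircle law has characteristic function $m(\tau)=J_1(2\tau)/\tau$, where $J_1$ is the Bessel function. It satisfies $m''+3m'/\tau+4m=0$, and its first positive zero $\tau_0=1.915\ldots$ is simple.

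Fix a small absolute $\eta>0$, and then take $d$ large. Constants in $O(\eta)$ are absolute, while those in powers of $\sigma$ may depend on $\eta$. Let $n$ be the least integer with $H_n=\sum_{k\le n}1/k\ge1/(\eta\sigma)$. For $|\tau_*-\tau_0|\le\eta$ put

$$\varepsilon=\frac{2\tau_*}{\sigma H_n}\le4\eta,\qquad g=-\sum_{k\le n}\frac{\sin k\theta}{k},\qquad b^1=\varepsilon g+\Big(\frac1{16}+16\varepsilon g\Big)\sin3n\theta.$$

We have $|g|\le2$, and $\tilde g=\sum_{k\le n}k^{-1}\cos k\theta$ satisfies $|\tilde g|\le\tilde g(0)=H_n$. Hence $|b^1|\le\frac18$ for small $\eta$. Also $b^1$ has mean zero and $b^1(0)=0$.

We use two facts about conjugation [16]. On polynomials of degree $k\ge2$, it increases the supremum norm by a factor $O(\log k)$. If $\deg p<k$, it sends $p\sin k\theta$ to $-p\cos k\theta$ and $p\cos k\theta$ to $p\sin k\theta$.

The part of $(b^1)^2$ with no factor $\sin3n\theta$ or $\cos6n\theta$ is $\frac1{512}+\varepsilon g+129\varepsilon^2g^2$. The two facts therefore give

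$$\tau:=\frac\sigma2\,\tilde b=\chi\tau_*\frac{\tilde g}{H_n}+O(\sigma),\qquad \kappa:=\frac\sigma2\Big(\tilde b-\frac12\widetilde{b^2}\Big)=\Big(\frac38-\frac\chi2\Big)\tau+O(\eta). \tag{19}$$

Expand the logarithm and use $\log n=O(1/\sigma)$. This gives

$$\tilde f/2=\tau\xi+\sigma\kappa\xi^2+O(\sigma^2),\qquad f=\sigma\xi b+O(\sigma^2).$$

Hence $\mathsf u$, and also $(1+qa)^{-1}\mathsf x$ at $\theta=0$, have the form

$$e^{\mathrm i\tau\xi}\big(1-\sigma\gamma\xi+\mathrm i\sigma\kappa\xi^2\big)+O(\sigma^2).$$

In the first case $\gamma=\frac12(b+\frac58)\ge\frac9{16}$, and in the second $\gamma=a$. By (14), the integral of this expression is

$$m(\tau)+\mathrm i\sigma\big(\gamma m'(\tau)-\kappa m''(\tau)\big)+O(\sigma^2). \tag{20}$$

By (19), $|\tau|\le\tau_0+2\eta$ always. If $|\tau|\le\tau_0-2\eta$, the real part of (20) is bounded below by a positive constant.

Otherwise (19) forces $\chi=1-O(\eta)$ and $\kappa=-\tau/8+O(\eta)$. Moreover $|m'(\tau)|$ is bounded below, and $m''=-3m'/\tau+O(\eta)$. The imaginary part of (20) is then

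$$\sigma\,m'(\tau)\big(\gamma-\tfrac38+O(\eta)\big). \tag{21}$$

Since $\frac9{16}>\frac38$, this proves (a).

At $(\chi,\theta)=(1,0)$ we have $\tau=\tau_*+O(\sigma)$. The integral in (b) is continuous in $(\tau_*,a)$. By (20), its real part has opposite signs at $\tau_*=\tau_0\pm\eta$. By (21), its imaginary part has opposite signs at $a=\frac14$ and $a=\frac12$. The Poincaré–Miranda theorem gives a zero in this rectangle. ∎

We now complete the proof of Theorem 3.

*Step 1: slowly varying matrices.* Let $K$ be a sufficiently large absolute power of $n$. Index matrices by $\{-K,\dots,2K\}$. Let $\chi_t$ equal $1$ on $[0,K]$ and decrease linearly to $0$ at both ends. For a function $f(\chi,\theta)$ put

$$\operatorname{Op}(f)_{st}=\hat f_{s-t}(\chi_t),\qquad\text{and let}\qquad \|H\|_{\mathrm w}=\sum_k\max_{s-t=k}|H_{st}|.$$

This norm is submultiplicative, dominates the operator norm, and does not increase under triangular truncation. Write $H\approx H'$ if $\|H-H'\|_{\mathrm w}\le n^c/K$. Here and below $c$ is absolute and does not depend on the choice of $K$.

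Call $f$ a *symbol* if it is constant in $\theta$ at $\chi=0$ and

$$\sum_k(1+|k|)\,\|\hat f_k\|_{C^1[0,1]}\le n^c.$$

The functions $b$, $\mathsf x^{\pm1}$, $\mathsf u$ and $(\int\mathsf u\,d\nu)^{\pm1}$ are symbols, uniformly in $\lambda\in\mathcal I$. Indeed, $f_\pm$ have bounded real parts, their derivatives of any fixed order are polynomially bounded in $n$, and Lemma 4(a) applies.

For symbols $f,g$,

$$\operatorname{Op}(f)\operatorname{Op}(g)\approx\operatorname{Op}(fg). \tag{22}$$

To see this, write entry $(s,t)$ of the difference as a sum over $r\in\mathbb Z$. Its $r$th term is at most $\|\hat f_{s-r}\|_{C^1}\|\hat g_{r-t}\|_{C^1}|r-t|/K$. Inside the index set this follows from $|\chi_r-\chi_t|\le|r-t|/K$. Outside, it follows from $\chi_t\le|r-t|/K$ and $\hat g_{r-t}(0)=0$.

The matrix $\operatorname{Op}(\mathsf x)$ is unit lower triangular, $\operatorname{Op}(\mathsf u)$ is upper triangular, and $(1+qb)\mathsf u=\mathsf x$. By (22),

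$$\operatorname{Op}(\mathsf x)^{-1}\big(I+q\operatorname{Op}(b)\big)\operatorname{Op}(\mathsf u)=I+\mathsf E,\qquad \mathsf E\approx0.$$

By contraction, there is an upper triangular $\mathsf U'\approx I$ with $\mathsf U'=I-(\mathsf E\mathsf U'-\operatorname{Low}(\mathsf E\mathsf U'))$. Then $(I+\mathsf E)\mathsf U'$ is unit lower triangular. We obtain an exact factorization, continuous in $\lambda$:

$$\big(I+q\operatorname{Op}(b)\big)\mathsf U(\lambda)=\mathsf X(\lambda),\qquad \mathsf U\approx\operatorname{Op}(\mathsf u),\qquad \mathsf X\approx\operatorname{Op}(\mathsf x).$$

Here $\mathsf U$ is upper triangular and invertible, and $\mathsf X$ is unit lower triangular.

Put $\bar{\mathsf U}=\int\mathsf U\,d\nu$. By (22) it is invertible, and

$$\mathcal B_1:=\bar{\mathsf U}^{-1}\operatorname{Op}(b)\,\bar{\mathsf U}\approx\operatorname{Op}(b)\approx\operatorname{Op}(b)^\dagger.$$

Also $\|\operatorname{Op}(b)-\frac58I\|\le\frac18$, because this difference is a Toeplitz matrix with symbol $b^1$ times $\operatorname{diag}(\chi_t)$.

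Define $\mathsf C(\lambda)=(I+q\mathcal B_1)^{-1}\bar{\mathsf U}^{-1}$. Then

$$\mathsf C\mathsf X=\bar{\mathsf U}^{-1}\mathsf U\ \text{ is upper triangular},\qquad \int\mathsf C\mathsf X\,d\nu=I. \tag{23}$$

*Step 2: a cost term that own deviations do not affect.* Let $\omega_t=(1-t/K)_+$ for $t\ge0$, and $\omega_t=0$ for $t<0$. Since $\omega$ is $1/K$-Lipschitz on $t\ge0$ and $\chi_t=1$ on its support,

$$(\omega^\top\mathsf X)_t=\omega_t\,\mathsf x(1,0)+O(n^c/K),\qquad t\ge0. \tag{24}$$

Put $r_t=\int(1+qa)^{-1}(\omega^\top\mathsf X)_t\,d\nu$ for $t\ge0$, and $r_t=0$ for $t<0$. By Lemma 4(b), $|r|\le n^c/\sqrt K$.

Use the controls $y_0\in\mathbb R$ and $y_1,\dots,y_{2K}\in\mathbb C$, all with zero weight, and set $y_t=0$ for $t<0$. Consider

$$e(\lambda)=\big(\Psi(\lambda)y,\ \mathsf C(\lambda)y\big),\qquad \Psi(\lambda)y=\frac{4\,\omega^\top y+2y_0}{1+qa}-4r^\top\mathsf C(\lambda)y.$$

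This equals $(I+q\mathcal B)^{-1}x$, where

$$\mathsf T=\begin{pmatrix}1&-4r^\top\\0&I\end{pmatrix},\qquad \mathcal B=\mathsf T\begin{pmatrix}a&0\\0&\mathcal B_1\end{pmatrix}\mathsf T^{-1},\qquad x=\mathsf T\begin{pmatrix}4\,\omega^\top y+2y_0\\ \bar{\mathsf U}^{-1}y\end{pmatrix}.$$

The matrix $\mathcal B$ is within $n^c/\sqrt K\le c_*\sigma^2$ of a Hermitian matrix with spectrum in $[\frac14,\frac34]$. By Lemma 3, three further stages produce the kernel $e(\mu)^\dagger e(\lambda)$.

The tree recursion for this kernel is solved by the columns $\mathsf X_t$ of $\mathsf X$. Indeed, let $s\ge1$. By (23) and the definition of $r$, the average of $e(\mu)$ at $y=\mathsf X_s(\mu)$ has first component $0$, and its second component is the $s$th unit vector. The equation of stage $s$ is therefore $(\mathsf Cy)_s=0$. By (23), $\mathsf X_t$ satisfies it for $t<s$, and the pivot is $\mathsf U_{ss}/\bar{\mathsf U}_{ss}\ne0$.

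At stage $0$, the definition of $r$, (24) and Lemma 4(b) give

$$\int\Psi\mathsf X_0\,d\nu=2+O(\sigma),\qquad \Psi\mathsf X_0=4e^{\mathrm i\tau_*\xi}+2+O(\sigma).$$

Moreover $\mathsf U_{00}=e^{-\hat f_0}+O(n^c/K)=1+O(\sigma)$. Hence

$$M_0(\lambda)=\operatorname{Re}\Big[\overline{\textstyle\int\Psi\mathsf X_0\,d\nu}\ \Psi\mathsf X_0+\frac{\mathsf U_{00}}{\bar{\mathsf U}_{00}}\Big]=5+8\cos(\tau_*\xi)+O(\sigma).$$

For large $d$ this is positive at $\xi=0$ and negative at $\xi=\pi/\tau_*<2$.

*Step 3: realization in the form (1), (2).* We have used $2K+4\le e^{c_1\sqrt d}$ stages. Replace the zero control weights by a small positive multiple of the identity. By continuity, the later pivots stay invertible and $M_0$ still changes sign.

Add control coordinates and final stages that have unit weight and do not enter $\Gamma$. In this way all controls have the same dimension $n_u$, and the horizon is $T$.

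Let the state consist of $T$ blocks of size $n_u$. Let $A$ shift the blocks cyclically, and let $B$ write into the first block. From the zero state, $Z_T$ then lists the $T$ controls. So $\Gamma=G^\top\tilde QG$ for a suitable $\tilde Q_T\ge0$, with all other state weights zero. Take $C=0$, $\mu_0=0$, and identity matrices for $S_t,\Sigma_0,\Sigma_w$.

These data are admissible and resonant, and so are all nearby data with nonnegative weights. Lemmas 1 and 2 finish the proof. ∎

### Proof of Theorem 4

Steps 1 and 2 in the proof of Theorem 1 use only (I). It therefore suffices to bound the inverse of the transverse block.

By symmetry, $\Phi_i=\Phi$ and $\Phi_i'=\Phi'$ do not depend on $i$. The matrices commuting with all automorphisms of the graph are spanned by $I$, $P$ and $\mathbf 1\mathbf 1^\top$. Hence $X$ acts as two matrices $X'$ and $X''$ on the eigenspaces of $L$ in the range of $\Pi$, which have eigenvalues $0$ and $\lambda_1=1+1/d$. All identities below hold up to $\epsilon_N$.

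With $\nu_0=1/(d+1)$ and $\nu_1=1-\nu_0$, (10) gives

$$\Phi=\nu_0X'+\nu_1X'',\qquad \Phi-\Phi'=\nu_1\lambda_1X''.$$

By (12), $\Omega X'$ is upper triangular. On the first eigenspace the transverse block is therefore

$$(\Omega X')_{tt}=(X'^\top\Omega X')_{tt}\ge R_t.$$

Since $X'^\top\Omega$ is lower triangular, $(X'^\top\Omega X'')_{tt}$ equals the same matrix. By (11), the transverse block on the second eigenspace is

$$\nu_0\,(X'^\top\Omega X'')_{tt}+\nu_1\big(X''^\top(\Omega+\lambda_1^2\Gamma)X''\big)_{tt}\ge R_t.$$

Thus (I) holds at every stage, and Lemma 1 completes the proof. ∎
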